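# Directional Neural Collapse Under Heavy Tails: A log² Law for Task Capacity and Few-Shot Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is directionally collapsed on a task when the classes are thin along the axis joining their means, however wide they are elsewhere. Existing few-shot bounds still pay for that width: they need a number of shots at least linear in the classical class-distance-normalized variance (CDNV) $V$. We show that the right order is $\log^2 V$ once the learner may use unlabeled moments of order at most four. We place no quantitative bound on the tails of the features off the decision axis. We assume instead that the axis is *rigid*, a nondegeneracy condition that holds whenever the two classes have similar skewness. First, we prove that any representation collapses at most $\exp(O(\log^2V))$ essentially different rigid tasks, with arbitrary dependence among them. A spectral algorithm lists them all without labels, and $O(\log^2V)$ shots select the right one. Second, we construct a sparse representation on which both bounds are attained. Without rigidity, or without unlabeled data, $\Omega(V)$ shots can be necessary.

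## 1 Introduction

Self-supervised learning (SSL) produces one frozen encoder that is reused for many tasks, each with few labels. Luthra et al. (2026a) attribute this to *directional neural collapse*. Across SSL objectives, they observe that the variance along decision axes, measured by the directional CDNV $\tilde V$, becomes small while the classical CDNV $V$ stays large. They prove that $\tilde V$ controls the leading term of the few-shot error, and that independent collapsed tasks have nearly orthogonal axes.

These results leave much of the motivating regime open. Directional collapse differs from ordinary collapse only when $V$ is large, and their bound then needs of order $V^2$ shots. Whitening lowers this to order $V$ (Luthra et al., 2026b). So $\tilde V$ accounts for the error floor, but the number of shots is still set by the total variance. The multitask result requires independent labelings, although semantic tasks are usually correlated. This raises a question:

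> ***How many different tasks can one representation collapse at once, and how many labels does it take to tell them apart?***

The two parts are linked because collapse is visible in unlabeled data. Along a collapsed axis, the population splits into two thin slabs. If few directions have this property, labels are needed only to choose among them.

The number of such directions varies greatly. The uniform distribution on $\{\pm1\}^d$ has $2d$ of them, whereas a signed one-hot code has $2^d$. One might blame the heavy tails of the one-hot code. We show that a different property suffices to control the count: the quadratic equations that define the slabs should determine the axis stably. Under this condition the worst-case count is $\exp(\Theta(\log^2d))$, and it is attained by a code with only four active coordinates.

### 1.1 Contributions

- **Task capacity without independence or light tails.** All collapsed rigid tasks of a representation are solved by one label-free list of $\exp(O(\log^2V))$ linear probes, computable in quasi-polynomial time (Thm. 4.1 and Cor. 4.2).
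- **The optimal number of shots.** Selecting from this list replaces the finite-shot terms $V^2/m$ and $V/m$ by $(\log^2V)/m$. We prove that order $\log^2V$ shots are necessary, so logarithmically many do not suffice (Thm. 4.4).
- **A counting theorem for rank-one tensors.** A linear space of symmetric $d\times d$ matrices contains at most $\exp(O(\log^2d))$ stably isolated matrices $ww^\top$ with $\|w\|=1$. The bound is tight and survives errors of dimension-independent size (Thm. 4.5).

## 2 Related Work

**Neural collapse and transfer.** Neural collapse was identified by Papyan et al. (2020) and connected to few-shot error by Galanti et al. (2022). Luthra et al. (2025) introduced directional CDNV. The closest results to ours are the centroid bounds of Luthra et al. (2026a,b), recalled in Sec. 4.1. The latter paper also bounds the angles between axes of dependent tasks for whitened features. Neither counts the collapsed tasks or obtains a shot count sublinear in $V$.

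**Learning from unlabeled structure.** Using unlabeled data to shrink the hypothesis class is a classical idea (Castelli & Cover, 1995; Balcan & Blum, 2010). The difficulty is to bound what remains. On the hypercube, nearly Boolean linear functions are close to functions of one coordinate (Friedgut et al., 2002). Wang et al. (2020) recover the two-cluster direction of an elliptical mixture by minimizing a quartic-type loss. We assume neither a product structure nor a mixture model.

**Rank-one matrices in subspaces.** Treating $\langle w,z\rangle^2=1$ as a linear equation in $ww^\top$ goes back at least to van der Veen & Paulraj (1996). Johnston et al. (2023) recover planted rank-one matrices from generic subspaces. For arbitrary subspaces, Barak et al. (2017) find one approximate solution in time $\exp(\tilde O(\sqrt d))$. We treat arbitrary subspaces and find all stable solutions.

**Origins of the techniques.** The $\log^2$ scale is known for binary linear three-query locally correctable codes (Alrabiah & Guruswami, 2024; Kothari & Manohar, 2024b). Our lower bound uses the Reed–Muller code that is extremal there. Our argument for exact collapse is inspired by the chaining of constraints in Kothari & Manohar (2024a). For approximate collapse we lift to symmetric tensors, as in tensor PCA (Wein et al., 2019; Hastings, 2020). The analysis borrows excitation counting from mean-field Bose gases (Lewin et al., 2015), exponential weights from Combes & Thomas (1973), and Gaussian rounding from Ma et al. (2016).

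## 3 Problem Setup

Fix a distribution of inputs $x$ and a representation $f:\mathcal X\to\mathbb R^d$ with $d\ge2$ and $\mathbb E\|f(x)\|^4<\infty$. After restricting to a subspace, its covariance $\Sigma$ is invertible. Let $z=\Sigma^{-1/2}(f(x)-\mathbb Ef(x))$.

A *task* is a balanced label $y\in\{\pm1\}$, jointly distributed with $x$, whose class means $\mu_\pm=\mathbb E[f(x)\mid y=\pm1]$ differ. Put $\Delta=\|\mu_+-\mu_-\|$ and $u=(\mu_+-\mu_-)/\Delta$, and define
$$
V(y)=\frac{2\,\mathbb E\|f(x)-\mu_y\|^2}{\Delta^2},\quad
\tilde V(y)=\frac{\mathbb E\langle u,f(x)-\mu_y\rangle^2}{\Delta^2},\quad
\tilde\Theta(y)=\frac{\mathbb E\langle u,f(x)-\mu_y\rangle^4}{\Delta^4}.
$$
These are the CDNV, the class-averaged directional CDNV, and its fourth-moment analogue. The last involves only the decision axis. It equals $3\tilde V^2$ when the noise along that axis is Gaussian.

**Rigidity.** In whitened coordinates the decision axis is $w_y=\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$. The *rigidity* of the task is
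$$
\gamma(y)=\min_{\substack{v\perp w_y\\ \|v\|=1}}\ \min_{A\in\mathbb R^{d\times d}}\Big\{\operatorname{Var}\big(\langle w_y,z\rangle\langle v,z\rangle-z^\top Az\big)+\|A\|_F^2\Big\}.
$$
Collapse says that $\langle w_y,z\rangle^2$ is nearly constant. Tilting the axis toward $v$ changes this function at rate $2\langle w_y,z\rangle\langle v,z\rangle$. Rigidity says that no quadratic with tiny coefficients can cancel the change. We write
$$
\mathcal T(\varepsilon,\gamma,V)=\{y:\ \tilde V(y)+\tilde\Theta(y)\le\varepsilon,\ \ \gamma(y)\ge\gamma,\ \ V(y)\le V\}.
$$

**Downstream learners.** A learner receives $m$ independent embeddings per class. Unless stated otherwise, it also knows the unlabeled moments of $f(x)$ of order at most four. Its expected test error is $\mathrm{err}_m$. Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Theoretical Analysis

### 4.1 Background

**Few-shot error.** For two classes, and up to a variance-imbalance factor, Luthra et al. (2026a) bound the nearest-class-centroid error by
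$$
4\tilde V+O\big((V^2+V)/m+\Theta/m^3\big),
$$
where $\Theta$ is a fourth moment over all directions. For whitened features, Luthra et al. (2026b) obtain $O(\tilde V+d/m)$. In that setting $d\asymp V$ whenever $\tilde V\le1$.

**Many tasks.** Independent tasks with small $\tilde V$ have axes with cosine $O(\sqrt{\tilde V})$ (Luthra et al., 2026a). For dependent tasks, the signed one-hot code shows that perfect collapse is compatible with $2^d$ different axes.

### 4.2 Results

**Theorem 4.1 (A short list solves every collapsed rigid task).** *Let $0<\gamma\le1$, $0<\varepsilon\le c\gamma^3$ and $V\ge0$. Set*
$$
r=\min\{d,\lceil(1+2V)/\varepsilon\rceil\},\qquad L=C\gamma^{-4}\log^2(2r/\gamma).
$$
*For every representation there is a list of at most $e^L$ affine classifiers such that each $y\in\mathcal T(\varepsilon,\gamma,V)$ is predicted by one of them with error at most $C\varepsilon/\gamma$. Choosing the listed classifier with the fewest training mistakes gives, for every such task and every $m\ge1$,*
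$$
\mathrm{err}_m\ \le\ \frac{2C\varepsilon}{\gamma}+\frac Lm .
$$
*Given $(\varepsilon,\gamma,V)$ and the unlabeled moments of order at most four, a randomized algorithm outputs such a list with probability at least $0.99$, in time $\mathrm{poly}(d)\,e^{O(L)}\log(1/\varepsilon)$.*

Running times are in real arithmetic, with eigendecomposition counted as a polynomial-time primitive. For fixed $\varepsilon$ and $\gamma$, the finite-shot term is $O(\log^2(2+V)/m)$, and the required amount of collapse depends on neither $d$ nor $V$.

Two tasks solved by the same classifier must nearly agree. This gives a capacity bound.

**Corollary 4.2 (Task capacity).** *In the setting of Thm. 4.1, any family of tasks in $\mathcal T(\varepsilon,\gamma,V)$ that pairwise disagree with probability greater than $2C\varepsilon/\gamma$ has at most $e^L$ members.*

**When is a task rigid?** Let $\Sigma_{\rm in}=\operatorname{Cov}(f(x)-\mu_y)$ and $\bar\xi=\Sigma_{\rm in}^{-1/2}(f(x)-\mu_y)$, using the pseudoinverse if needed. The difference in skewness between the two classes is measured by
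$$
S(y)=\max_{\|v\|=1}\big\|\mathbb E\big[y\,\langle v,\bar\xi\rangle\,\bar\xi\bar\xi^\top\big]\big\|_F .
$$

**Proposition 4.3 (Sufficient conditions for rigidity).** *Every task satisfies*
$$
\sqrt{\gamma(y)}\ \ge\ \frac1{2(1+S(y))}-7\sqrt{\tilde V(y)} .
$$
*If $\operatorname{Var}(z^\top Az)\le\Lambda\|A\|_F^2$ for all $A$, then every task also satisfies $\sqrt{\gamma(y)}\ge(1+\Lambda)^{-1/2}-10\sqrt{\tilde V(y)}$.*

We have $S=0$ whenever each class is symmetric about its mean, whatever the class covariances and tails. We also have $S=0$ whenever the classes are translates of each other. This covers the factor model of Luthra et al. (2026a) with any nuisance distribution that has four moments. The second condition, studied by Bobkov et al. (2020), involves no labels. It holds with bounded $\Lambda$ for invertible linear mixtures of independent factors with bounded kurtosis.

**Optimality.** The square on the logarithm is necessary. So are some nondegeneracy assumption and access to unlabeled data.

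**Theorem 4.4 (Lower bounds).** *Let $d=4^k$ with $k\ge2$. All tasks below have $\tilde V=\tilde\Theta=0$ and $V=(d-1)/2$.*

1. *There is a representation with $2^{k(k-1)}$ tasks of rigidity at least $3/16$ that pairwise disagree with probability at least $3/8$. If $m\le k(k-1)/2-1$, every learner has $\mathrm{err}_m>1/8$ on one of them, even if it knows the entire law of $f(x)$.*
2. *There is a representation on which every learner, even one that knows the law of $f(x)$, has $\mathrm{err}_m\ge\frac12-\frac md$ on some task of rigidity $1/(d+1)$.*
3. *Every learner that sees only the labeled embeddings has $\mathrm{err}_m\ge\frac12-\frac{16m}d$ for some whitened representation and some task of rigidity at least $3/16$.*

Thus, for fixed $\gamma\le3/16$ and fixed, sufficiently small $\varepsilon$, the worst-case number of shots needed for error $1/8$ is $\Theta(\log^2V)$. The worst-case task capacity is $\exp(\Theta(\log^2V))$. By part 3, no sharper analysis of centroid rules or ordinary linear probes can reach this rate.

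### 4.3 Few axes from stable quadratic equations

Identify $\mathbb R^d\otimes\mathbb R^d$ with the $d\times d$ matrices. Define operators $K$ and $M$ by $\langle X,KX\rangle=\operatorname{Var}(z^\top Xz)$ and $M=K(I+K)^{-1}$. Diagonalizing $K$ shows that
$$
\|X\|_M^2:=\langle X,MX\rangle=\min_A\big\{\operatorname{Var}(z^\top(X-A)z)+\|A\|_F^2\big\}.\tag{1}
$$
Heavy tails can make $K$ arbitrarily large, but always $0\preceq M\preceq I$. For a unit vector $w$, define its residual and its gap by
$$
\operatorname{res}(w)=\|w\otimes w\|_M,\qquad \operatorname{gap}(w)=\min_{v\perp w,\ \|v\|=1}\|w\otimes v\|_M .
$$
A collapsed axis has small residual, and $\gamma(y)=\operatorname{gap}(w_y)^2$. Let $\mathcal W(\alpha,\gamma)$ be the set of unit vectors with $\operatorname{res}(w)\le\alpha$ and $\operatorname{gap}(w)^2\ge\gamma$.

**Theorem 4.5 (Stable rank-one solutions).** *Let $0\preceq M\preceq I$ be any operator on $\mathbb R^d\otimes\mathbb R^d$ that vanishes on antisymmetric tensors, and let $0<\gamma\le1$.*

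1. $|\mathcal W(0,\gamma)|\le\exp\big(C\gamma^{-1}\log^2(2d/\gamma)\big)$.
2. *Let $0<\alpha\le10^{-4}\gamma^{3/2}$. There is a random unit vector $\hat w$, depending only on $(M,\alpha,\gamma)$, such that every $w\in\mathcal W(\alpha,\gamma)$ satisfies*
$$
\Pr\big(\|\hat w-w\|\le6\alpha/\sqrt\gamma\big)\ \ge\ \exp\big(-C\gamma^{-4}\log^2(2d/\gamma)\big).
$$
*It can be sampled in time $d^{O(\gamma^{-1}\log(2d/\gamma))}\log(1/\alpha)$.*

**Where the two logarithms come from.** Near a rigid solution, the equations express any displacement to another solution as a bounded quadratic function of itself. Substituting this identity into itself $O(\log d)$ times gains an exponential factor, which outweighs the number of possible directions. As a result, tensor powers of order $n=O(\log d)$ of the solutions are nearly linearly independent. They lie in a space of dimension $d^n$.

For approximate solutions, repeated substitution would accumulate error. We replace it with a spectral filter on symmetric $n$-tensors. The filter retains $w^{\otimes n}$ but removes almost all of $v\otimes w^{\otimes(n-1)}$ for typical $v\perp w$. A Gaussian contraction of the filter then reveals $w$ with quasi-polynomially small probability.

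## 5 Limitations

The results concern balanced binary tasks on a common population whose moments are known. That population may be a finite unlabeled pool; we do not analyze generalization beyond the pool. The algorithm is not practical, the constant in the error floor is large, and the powers of $\gamma$ in Thm. 4.1 are not claimed to be sharp. Rigidity cannot be deleted from the theorem, but we do not claim it is necessary for each individual task. We neither prove nor test that SSL training produces it.

## Impact Statement

This paper is mathematical. One consequence deserves attention: collapsed attributes, including sensitive ones, may be recoverable from released embeddings with very few labels.

## A Proofs

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a linear map. We write $\operatorname{Sym}$ for the orthogonal projection onto symmetric tensors. If $w$ is a unit vector and $R\in(w^\perp)^{\otimes j}$, then
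$$
\big\|\operatorname{Sym}(R\otimes w^{\otimes(n-j)})\big\|=\tbinom nj^{-1/2}\|\operatorname{Sym}R\|,\tag{2}
$$
because different placements of the $j$ factors orthogonal to $w$ give orthogonal tensors. In Secs. A.1–A.4, $M$ is as in Thm. 4.5, and $x$ denotes a unit vector.

### A.1 Exact solutions

**Proof of Thm. 4.5(1).** Fix $w\in\mathcal W(0,\gamma)$. Write any $x\in\mathcal W(0,\gamma)$ as $x=tw+v$ with $v\perp w$. Since $M^{1/2}$ annihilates $w\otimes w$, $x\otimes x$ and all antisymmetric tensors,
$$
2t\,M^{1/2}(w\otimes v)=-M^{1/2}(v\otimes v).
$$
On $w^\perp$, the map $v\mapsto M^{1/2}(w\otimes v)$ has a left inverse of norm at most $\gamma^{-1/2}$. Hence $tv=Q(v\otimes v)$, where $Q:(w^\perp)^{\otimes2}\to w^\perp$ depends only on $w$ and $\|Q\|\le(4\gamma)^{-1/2}$.

Set $Q_1=I$ and $Q_{i+1}=Q(Q_i\otimes I)$, so that $Q_i(v^{\otimes i})=t^{i-1}v$. For $j\ge2$, view $Q_{j-1}$ as a tensor $R\in(w^\perp)^{\otimes j}$. Then
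$$
\langle R,x^{\otimes j}\rangle=t^{j-2}(1-t^2),\qquad \|R\|\le\sqrt d\,(4\gamma)^{-(j-2)/2}.
$$
For $n\ge2/\gamma$ take $j=\lfloor\gamma n\rfloor$, so that $\binom nj\ge\gamma^{-j}$. By (2), the tensor $\xi_w=\operatorname{Sym}(R\otimes w^{\otimes(n-j)})$ satisfies
$$
\langle w,x\rangle^{n-2}-\langle w,x\rangle^n=\langle\xi_w,x^{\otimes n}\rangle,\qquad\|\xi_w\|\le8\sqrt d\,2^{-\gamma n}.\tag{3}
$$

Take $N$ pairwise non-parallel points of $\mathcal W(0,\gamma)$, and let $\Gamma_n$ be the $N\times N$ matrix with entries $\langle w,x\rangle^n$. By (3) and the nuclear-norm bound $\|AB^\top\|_*\le\|A\|_F\|B\|_F$,
$$
\|\Gamma_{n-2}-\Gamma_n\|_*\le8N\sqrt d\,2^{-\gamma n}.
$$
Since $\Gamma_n\to I$, summing gives $\|\Gamma_{n_0}-I\|_*\le N/2$ for $n_0=\lceil C\gamma^{-1}\log(2d/\gamma)\rceil$. So the kernel of $\Gamma_{n_0}$ has dimension at most $N/2$. Its rank is at most $d^{n_0}$, whence $N\le2d^{n_0}$. Including both signs, $|\mathcal W(0,\gamma)|\le4d^{n_0}$. ∎

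### A.2 Local geometry

**Lemma A.1.** *On the unit sphere, $\operatorname{res}$ is $2$-Lipschitz and $\operatorname{gap}$ is $3$-Lipschitz. Moreover, let $w\in\mathcal W(\alpha,\gamma)$ with $0<\alpha\le\gamma/100$.*

*(a) The function $\operatorname{res}^2$ on the sphere has a critical point $x\in\mathcal W(\alpha,\gamma/4)$ with $\|x-w\|\le3\alpha/\sqrt\gamma$.*

*(b) For a unit vector $x$, let $v\perp x$ minimize $\|x\otimes x+2x\otimes v\|_M$, and set $x^+=(x+v)/\|x+v\|$. If $\rho=\|x-w\|\le\sqrt\gamma/20$, then $\|x^+-w\|\le\rho/5+4\alpha/\sqrt\gamma$.*

**Proof.** Let $x,w$ be unit vectors and $\rho=\|x-w\|$. Then $\|x\otimes x-w\otimes w\|\le2\rho$, which proves the first claim. For a unit $v\perp x$, put $v'=v-\langle v,w\rangle w$. Then $\|v-v'\|\le\rho$ and $\|x\otimes v-w\otimes v'\|\le2\rho$. Therefore
$$
\|x\otimes v\|_M\ge(1-\rho)\operatorname{gap}(w)-2\rho\ge\operatorname{gap}(w)-3\rho .
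$$

(a) Let $s=2\alpha/\sqrt\gamma\le1/50$. If $x=\sqrt{1-s^2}\,w+v$ with $v\perp w$ and $\|v\|=s$, then
$$
\operatorname{res}(x)\ge2s\sqrt{1-s^2}\sqrt\gamma-\alpha-s^2=\alpha\big(4\sqrt{1-s^2}-1-4\alpha/\gamma\big)>\alpha .
$$
So the minimum of $\operatorname{res}$ over the cap bounded by these points is at most $\alpha$ and is attained in the interior. The minimizer lies within $\sqrt2s\le3\alpha/\sqrt\gamma$ of $w$. Its gap is at least $\sqrt\gamma-9\alpha/\sqrt\gamma\ge\sqrt\gamma/2$.

(b) Write $w'=w/\langle w,x\rangle=x+v_*$, where $v_*\perp x$ and $\|v_*\|\le\rho/\langle w,x\rangle$. Up to an antisymmetric tensor,
$$
x\otimes x+2x\otimes v_*=w'\otimes w'-v_*\otimes v_*,
$$
so its $M$-seminorm is at most $2(\alpha+\rho^2)$. The same bound holds with the minimizer $v$ in place of $v_*$. Subtracting, and using $\operatorname{gap}(x)\ge\sqrt\gamma/2$, we get
$$
\|v-v_*\|\le4(\alpha+\rho^2)/\sqrt\gamma\le4\alpha/\sqrt\gamma+\rho/5 .
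$$
Normalization is $1$-Lipschitz on vectors of norm at least one, which proves (b). ∎

### A.3 A spectral filter

Let $k=\lceil C\log(2d/\gamma)\rceil$ and $n=\lceil100k/\gamma\rceil$, with $C$ large enough that
$$
2^{4-k}n\sqrt d\le\gamma .\tag{4}
$$
Let $M_{12}$ act as $M$ on the first two factors of $(\mathbb R^d)^{\otimes n}$. On symmetric $n$-tensors define $H=n\operatorname{Sym}M_{12}$, so that $0\preceq H\preceq nI$. Let $\Pi_E$ be the orthogonal projection of $(\mathbb R^d)^{\otimes n}$ onto the span of the eigenvectors of $H$ with eigenvalue at most $E$.

**Lemma A.2.** *Let $w\in\mathcal W(\alpha,\gamma)$ be a critical point of $\operatorname{res}^2$ on the sphere, with $\alpha\le\gamma/100$. Put $\lambda=\operatorname{res}(w)^2$ and suppose that $E-n\lambda\in[\gamma/4,\gamma/2]$. Then $\Pi=\Pi_E$ satisfies*
$$
\|(I-\Pi)w^{\otimes n}\|\le\frac{8\alpha}\gamma,\qquad\sum_{a=1}^d\big\|\Pi(e_a\otimes w^{\otimes(n-1)})\big\|^2\le2 .
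$$

**Proof.** Write $\Omega=w^{\otimes n}$. Criticality means that
$$
M(w\otimes w)=\lambda\,w\otimes w+B,\qquad B\in(w^\perp)^{\otimes2},\tag{5}
$$
and $\|B\|\le\|M(w\otimes w)\|\le\alpha$. By (2), $\|(H-n\lambda)\Omega\|\le n\binom n2^{-1/2}\alpha\le2\alpha$. Every eigenvalue removed by $\Pi$ exceeds $n\lambda+\gamma/4$, so the first inequality follows.

**Counting factors orthogonal to $w$.** Let $p=ww^\top$, $q=I-p$ and $\mathcal N=\sum_{i=1}^nq_i$, where $q_i$ acts on factor $i$. Let $\mathcal F_j$ be the space of symmetric tensors on which $\mathcal N=j$. Let $\chi$ be the projection onto $\mathcal F_0\oplus\dots\oplus\mathcal F_k$. On the first two factors, put
$$
Q_0=p\otimes p,\qquad Q_1=p\otimes q+q\otimes p,\qquad Q_2=q\otimes q .
$$
These projections commute with $\mathcal N$. By symmetry, a unit tensor $\psi\in\mathcal F_j$ has
$$
\|Q_1\psi\|^2=\frac{2j(n-j)}{n(n-1)},\qquad\|Q_2\psi\|^2=\frac{j(j-1)}{n(n-1)}\le\frac{j^2}{n^2}.
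$$
Now fix a unit tensor $\psi=\sum_{j\le k}\psi^{(j)}$ with $\psi^{(j)}\in\mathcal F_j$. Write $\psi_i=Q_i\psi$ and $\nu=\langle\psi,\mathcal N\psi\rangle$. Since $k/n\le\gamma/100$,
$$
n\|\psi_1\|^2\ge1.98\,\nu,\qquad n\|\psi_2\|^2\le\frac{\gamma\nu}{100},\qquad n\|\psi_0\|^2\ge n-2\nu .\tag{6}
$$

**A weighted lower bound.** Let $D=2^{-\mathcal N}=(p+q/2)^{\otimes n}$. In $DM_{12}D^{-1}$, the weights on factors $3,\dots,n$ cancel. Also $Q_1M_{12}Q_0=0$ by (5). Writing $\|\cdot\|_M$ for the seminorm of $M_{12}$, we obtain
$$
\tfrac1n\langle\psi,DHD^{-1}\psi\rangle=\lambda\|\psi_0\|^2+\|\psi_1\|_M^2+\|\psi_2\|_M^2+\tfrac52\langle\psi_1,M_{12}\psi_2\rangle+\tfrac{17}4\langle\psi_0,M_{12}\psi_2\rangle .\tag{7}
$$
On its first two factors, $\psi_1$ lies in the space of tensors $w\otimes v+v\otimes w$ with $v\perp w$. Thus $\|\psi_1\|_M^2\ge2\gamma\|\psi_1\|^2$. Using $\frac52ab\le\frac12a^2+\frac{25}8b^2$ and (6), we see that $n$ times the sum of the middle three terms of (7) is at least
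$$
n\gamma\|\psi_1\|^2-\tfrac{17}8n\|\psi_2\|^2\ge1.9\,\gamma\nu .
$$
The operator $Q_2M_{12}Q_0$ has norm at most $\alpha$ and raises $\mathcal N$ by two. Hence
$$
n|\langle\psi_0,M_{12}\psi_2\rangle|\le\alpha\sum_{j\ge2}j\,\|\psi^{(j)}\|\,\|\psi^{(j-2)}\|\le\alpha(\nu+1).
$$
Since $\lambda\le\alpha^2$ and $\alpha\le\gamma/100$, these estimates give
$$
\langle\psi,DHD^{-1}\psi\rangle\ge n\lambda+\gamma\nu-\gamma/4 .
$$
On the range of $\chi$, define $G=\chi DHD^{-1}\chi+\gamma\,\Omega\Omega^\top$. Because $\nu+\langle\Omega,\psi\rangle^2\ge1$,
$$
\langle\psi,G\psi\rangle\ge n\lambda+3\gamma/4\ge E+\gamma/4 .
$$
The operator $G$ need not be symmetric, but differentiating $\|e^{-tG}\psi\|^2$ shows that
$$
\|e^{-tG}\|\le e^{-t(E+\gamma/4)}\qquad(t\ge0).\tag{8}
$$

**Comparison with the filter.** Let $X=\chi D\Pi$. Since $\Pi$ commutes with $H$ and $\chi$ commutes with $D$,
$$
GX-XH=Y_1+Y_2,\qquad Y_1=\gamma\,\Omega\Omega^\top\Pi,\qquad Y_2=-\chi DH(I-\chi)\Pi .
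$$
Here $\|Y_1\|_F\le\gamma$. The operator $H$ changes $\mathcal N$ by at most two, so the range of $\chi H(I-\chi)$ lies in $\mathcal F_{k-1}\oplus\mathcal F_k$. Thus $\|Y_2\|\le2^{1-k}n$.

We have $\|\Pi e^{tH}\|\le e^{tE}$. Together with (8), this lets us integrate the derivative of $e^{-tG}Xe^{tH}$ over $[0,\infty)$:
$$
X=X_1+X_2,\qquad X_i=\int_0^\infty e^{-tG}Y_ie^{tH}\,dt .
$$
The same two bounds give $\|X_1\|_F\le4$ and $\|X_2\|\le2^{3-k}n/\gamma$.

Let $P_1$ project onto $\mathcal F_1$, which has dimension $d-1$. Then $P_1\Pi=2P_1X$, so (4) gives
$$
\|P_1\Pi\|_F\le8+2^{4-k}n\sqrt d/\gamma\le9 .
$$
The sum in the lemma does not depend on the orthonormal basis, so choose one containing $w$. By (2), the sum equals $\|\Pi\Omega\|^2+\|P_1\Pi\|_F^2/n\le1+81/100$. ∎

### A.4 Rounding

We use the following inequality (Tropp, 2015, Thm. 4.1.1). For $d_1\times d_2$ matrices $T_a$ and independent standard Gaussians $g_a$,
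$$
\mathbb E\Big\|\sum_ag_aT_a\Big\|\le\sqrt{2\sigma^2\log(d_1+d_2)},\qquad\sigma^2=\max\Big\{\Big\|\sum_aT_aT_a^\top\Big\|,\Big\|\sum_aT_a^\top T_a\Big\|\Big\}.\tag{9}
$$

**Lemma A.3.** *Let $\Pi$ be an orthogonal projection on $(\mathbb R^d)^{\otimes n}$ and let $0<\eta\le1/4$. There is a random unit vector $x_0$, depending only on $(\Pi,\eta)$, with the following property. If unit vectors $w\in\mathbb R^d$ and $\phi\in(\mathbb R^d)^{\otimes(n-1)}$ satisfy*
$$
\|(I-\Pi)(w\otimes\phi)\|\le\eta,\qquad\sum_a\|\Pi(e_a\otimes\phi)\|^2\le2,
$$
*then $\Pr(\|x_0-w\|\le3\eta)\ge\frac14\exp\big(-64\eta^{-6}\log(2d^n)\big)$.*

**Proof.** Let $J_v\zeta=v\otimes\zeta$ and $R=\sum_aJ_{e_a}^\top\Pi J_{e_a}$. Let $P$ be the spectral projection of $R$ for the interval $[0,2\eta^{-2}]$. Define $T(v)=\Pi J_vP$ and $T_a=T(e_a)$. Then $\|T(v)\|\le\|v\|$, and
$$
\sum_aT_a^\top T_a=PRP\preceq2\eta^{-2}I,\qquad\sum_aT_aT_a^\top=\Pi(I\otimes P)\Pi\preceq I .
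$$
By (9), a standard Gaussian vector $g$ has $\mathbb E\|T(g)\|\le\omega:=2\eta^{-1}\sqrt{\log(2d^n)}$.

For $h\in\mathbb R^d$, measurably choose a top singular pair $(\psi_h,\zeta_h)$ of $T(h)$, and set $u(h)_a=\langle\psi_h,T_a\zeta_h\rangle$. Then
$$
\|u(h)\|\le1,\qquad\langle u(h),h\rangle=\|T(h)\|,\qquad\langle u(h),v\rangle\le\|T(v)\|\quad\text{for all }v .
$$
Define $x_0=u(g)/\|u(g)\|$, choosing it arbitrarily if $u(g)=0$.

Now take $w$ and $\phi$ as in the statement. Since $\langle\phi,R\phi\rangle\le2$, we have $\|(I-P)\phi\|\le\eta$. Expanding both projections around the identity gives
$$
\|T(w)\|\ge\langle\Pi(w\otimes\phi),w\otimes P\phi\rangle\ge1-3\eta^2 .
$$
Let $s=4\omega/\eta^2$ and $h=sw+g$. With probability at least $1/2$ we have $\|T(g)\|\le2\omega$, and then
$$
s\langle u(h),w\rangle=\|T(h)\|-\langle u(h),g\rangle\ge s(1-3\eta^2)-4\omega=s(1-4\eta^2).
$$
So the set $\{h:\langle u(h),w\rangle\ge1-4\eta^2\}$ has probability at least $1/2$ under $N(sw,I)$. The likelihood ratio of $N(sw,I)$ to $N(0,I)$ has second moment $e^{s^2}$. By Cauchy–Schwarz, the same set has probability at least $e^{-s^2}/4$ under $N(0,I)$. When $g$ lies in it, $\|x_0-w\|^2\le8\eta^2$. ∎

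**Proof of Thm. 4.5(2).** Construct $n$ and $H$ as in Sec. A.3 with $\gamma/4$ in place of $\gamma$. Sample $\hat w$ as follows.

1. Draw $E$ uniformly from $\frac\gamma{16}\mathbb Z\cap[0,n+1]$.
2. Draw $x_0$ from Lemma A.3 with $\Pi=\Pi_E$ and $\eta=\sqrt\gamma/100$.
3. Apply the map $x\mapsto x^+$ of Lemma A.1(b) a total of $\lceil\log(1/\alpha)\rceil$ times.

Fix $w\in\mathcal W(\alpha,\gamma)$, and let $x$ be the critical point given by Lemma A.1(a). With probability at least $c\gamma/n$, the threshold $E$ satisfies the hypothesis of Lemma A.2 for $x$ and $\gamma/4$. Since $32\alpha/\gamma\le\eta$, Lemma A.3 then applies to $x$ and $\phi=x^{\otimes(n-1)}$. Hence
$$
\|x_0-w\|\le3\eta+3\alpha/\sqrt\gamma\le\sqrt\gamma/20
$$
with probability at least $(c\gamma/n)\exp(-C\gamma^{-3}n\log d)$. This is the claimed probability, since $n=O(\gamma^{-1}\log(2d/\gamma))$.

On this event, Lemma A.1(b) keeps every iterate within $\sqrt\gamma/20$ of $w$. After $i$ steps the distance is at most $5^{-i}+5\alpha/\sqrt\gamma$, so the output is within $6\alpha/\sqrt\gamma$. All matrices involved have size $d^{O(n)}$. ∎

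### A.5 From axes to tasks

**Proof of Thm. 4.1.** Fix $y\in\mathcal T(\varepsilon,\gamma,V)$. Let $a=\frac2\Delta\Sigma^{1/2}u$ and $e=\frac2\Delta\langle u,f(x)-\mu_y\rangle$. Then
$$
\langle a,z\rangle=y+e,\quad\mathbb E[e\mid y]=0,\quad\mathbb Ee^2=4\tilde V,\quad\mathbb Ee^4=16\tilde\Theta,\quad\|a\|^2=1+4\tilde V,\tag{10}
$$
and $w_y=a/\|a\|$. Taking $A=0$ in (1) gives
$$
\operatorname{res}(w_y)^2\le\mathbb E(2ye+e^2)^2\le8\,\mathbb Ee^2+2\,\mathbb Ee^4\le32\varepsilon .
$$

**Reducing the dimension.** Let $U$ be the span of the top $r$ eigenvectors of $\Sigma$. It does not depend on $y$. Since $\operatorname{tr}\Sigma=\Delta^2(1+2V(y))/4$, every discarded eigenvalue is at most $\varepsilon\Delta^2/4$. Thus $\|P_{U^\perp}a\|^2\le\varepsilon$, and $w'=P_Uw_y/\|P_Uw_y\|$ satisfies $\|w'-w_y\|\le\sqrt{2\varepsilon}$.

By Lemma A.1, $\operatorname{res}(w')\le9\sqrt\varepsilon$ and $\operatorname{gap}(w')\ge\sqrt\gamma/2$. Compressing $M$ to $U\otimes U$ preserves the residual and does not decrease the gap. So $w'$ belongs to the set $\mathcal W=\mathcal W(9\sqrt\varepsilon,\gamma/4)$ of the compressed operator.

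**Building the list.** For $c$ small, Thm. 4.5(2) applies in dimension $r$. One sample lands within $\rho=108\sqrt{\varepsilon/\gamma}$ of any given point of $\mathcal W$ with probability at least $\pi=\exp(-C\gamma^{-4}\log^2(2r/\gamma))$. These events are disjoint for points more than $2\rho$ apart. Hence $\mathcal W$ has a $2\rho$-net contained in $\mathcal W$ with at most $1/\pi$ points.

By a union bound over this net, $\lceil\pi^{-1}\log(100/\pi)\rceil$ independent samples form a $3\rho$-net of $\mathcal W$ with probability at least $0.99$. List the classifiers $\operatorname{sign}\langle\hat w,z\rangle$ for these samples $\hat w$. There are at most $e^L$ of them if the constant in $L$ is large enough. For the sample nearest to $w'$, (10) gives
$$
\Pr(\operatorname{sign}\langle\hat w,z\rangle\ne y)\le\mathbb E(y-\langle\hat w,z\rangle)^2\le\big(2\sqrt\varepsilon+2\varepsilon+\sqrt{2\varepsilon}+3\rho\big)^2\le C\varepsilon/\gamma .
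$$

**Selecting with labels.** The number $Z_h$ of training mistakes of a listed classifier $h$ is a sum of independent Bernoulli variables, and $\mathbb EZ_h=2m\,\mathrm{err}(h)$. Hence $\mathbb Ee^{-Z_h}\le e^{-m\,\mathrm{err}(h)}$. By Jensen's inequality,
$$
\mathbb E\max_h\big(m\,\mathrm{err}(h)-Z_h\big)\le\log\sum_h\mathbb Ee^{m\,\mathrm{err}(h)-Z_h}\le L .
$$
The selected classifier $\hat h$ therefore satisfies
$$
m\,\mathbb E\,\mathrm{err}(\hat h)\le\mathbb E\min_hZ_h+L\le2m\min_h\mathrm{err}(h)+L .\qquad∎
$$

### A.6 Verifying rigidity

Let $\varphi$ be a centered, square-integrable random variable. Splitting $X=(X-A)+A$ and applying Cauchy–Schwarz with (1) gives
$$
\big(\mathbb E[\varphi\,z^\top Xz]\big)^2\le\|X\|_M^2\,\big(\mathbb E\varphi^2+\|\mathbb E[\varphi zz^\top]\|_F^2\big).\tag{11}
$$

**Proof of Prop. 4.3.** Let $b=\mathbb E[yz]$, $\hat b=b/\|b\|$ and $\xi=z-yb$. Then $\mathbb E[\xi\mid y]=0$ and $\mathbb E\xi\xi^\top=I-bb^\top$. By (10), $\langle a,b\rangle=1$. Together with $\|b\|\le1$, this yields
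$$
1-\|b\|^2\le4\tilde V,\qquad\|b\|\ge1-2\sqrt{\tilde V},\qquad\|\hat b-w_y\|\le2\sqrt{\tilde V}.
$$
By Lemma A.1, $\sqrt{\gamma(y)}\ge\operatorname{gap}(\hat b)-6\sqrt{\tilde V}$, so it suffices to bound $\operatorname{gap}(\hat b)$.

Fix a unit $v\perp b$. We apply (11) with $X=\hat b\otimes v$ and $\varphi=y\langle v,\xi\rangle$, which is centered and has variance one. Expanding $z=yb+\xi$ gives
$$
\mathbb E[\varphi\,z^\top Xz]=\|b\|+\mathbb E\big[y\langle\hat b,\xi\rangle\langle v,\xi\rangle^2\big],\qquad
\mathbb E[\varphi zz^\top]=\mathbb E\big[y\langle v,\xi\rangle\xi\xi^\top\big]+bv^\top+vb^\top .
$$

For the first claim, write $\xi=B\bar\xi$ with $B=\Sigma^{-1/2}\Sigma_{\rm in}^{1/2}$, so that $BB^\top=I-bb^\top$. For every vector $h$,
$$
\|\mathbb E[y\langle h,\xi\rangle\xi\xi^\top]\|_F\le S\|B^\top h\| .
$$
Taking $h=\hat b$ gives $\mathbb E[\varphi\,z^\top Xz]\ge1-2(1+S)\sqrt{\tilde V}$. Taking $h=v$ gives $\|\mathbb E[\varphi zz^\top]\|_F\le S+\sqrt2$. Since $1+(S+\sqrt2)^2\le4(1+S)^2$, inequality (11) yields $\operatorname{gap}(\hat b)\ge\frac1{2(1+S)}-\sqrt{\tilde V}$.

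For the second claim, the hypothesis gives $\|\mathbb E[\varphi zz^\top]\|_F^2\le\Lambda$ and $\mathbb E\langle v,z\rangle^4\le1+\Lambda$. By Cauchy–Schwarz, $\mathbb E[\varphi\,z^\top Xz]\ge1-4\sqrt{(1+\Lambda)\tilde V}$. Now (11) yields $\operatorname{gap}(\hat b)\ge(1+\Lambda)^{-1/2}-4\sqrt{\tilde V}$. ∎

## B Optimality of the $\log^2$ law

This appendix proves Thm. 4.4.

### B.1 A representation with four active coordinates

Index the $d=4^k$ coordinates by $\mathbb F_4^k$. Every affine line has four points, and every pair of points lies on exactly one line. There are $d(d-1)/12$ lines. Draw a uniform line $\ell$, then signs $(s_a)_{a\in\ell}$ uniformly subject to $\prod_as_a=-1$. Set
$$
f(x)=z=\frac{\sqrt d}2\sum_{a\in\ell}s_ae_a .
$$
This distribution is symmetric, and $\mathbb Ezz^\top=I$ because the signs are pairwise independent.

**The tasks.** For each of the $2^{k(k-1)}$ polynomials $Q(a)=\sum_{i<j}c_{ij}a_ia_j$ over $\mathbb F_4$, define
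$$
(w_Q)_a=d^{-1/2}(-1)^{\operatorname{Tr}Q(a)},
$$
where $\operatorname{Tr}:\mathbb F_4\to\mathbb F_2$ is the trace. Each of $1,t,t^2$ sums to zero over $t\in\mathbb F_4$, so $Q$ sums to zero on every line. The signs of $w_Q$ on a line therefore have product $+1$. Four signs with product $-1$ sum to $\pm2$, so
$$
y_Q:=\langle w_Q,z\rangle\in\{\pm1\}.
$$
This task is balanced, with class means $\pm w_Q$. It has $\tilde V=\tilde\Theta=0$ and $V=(d-1)/2$.

If $Q\ne Q'$, write $Q-Q'=a_iL_1+L_0$, where $L_0$ and $L_1$ do not involve $a_i$ and $L_1$ is a nonzero linear form. Averaging first over $a_i$ gives $|\langle w_Q,w_{Q'}\rangle|\le\Pr_a(L_1=0)=1/4$. Hence $\Pr(y_Q\ne y_{Q'})\ge3/8$.

**Rigidity.** Multiplying coordinates by the signs of $w_Q$ preserves the law of $z$, so we may take $Q=0$. Then $s=y(\mathbf 1-2e_o)$, where $y=y_0$ and the point $o\in\ell$ are uniform and independent.

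Fix a unit $v$ with $\sum_av_a=0$, so that $\sum_{\{a,b\}}(v_a-v_b)^2=d$. Let $\bar v_\ell$ be the mean of $v$ on $\ell$, and put $\varphi=\sqrt d\,(\bar v_\ell-v_o)$. Then $y\langle v,z\rangle=\sqrt d\,\bar v_\ell+\varphi$ and $\mathbb E[\varphi\mid\ell]=0$. For a uniform pair of distinct points $a,b$,
$$
\mathbb E[\varphi\,y\langle v,z\rangle]=\mathbb E\varphi^2=\frac{3d}8\,\mathbb E(v_a-v_b)^2=\frac{3d}{4(d-1)}=:\beta .
$$
The diagonal of $\mathbb E[\varphi zz^\top]$ vanishes because $z_a^2$ depends only on $\ell$. If $\{a,b,a',b'\}$ is a line, averaging over $o$ gives
$$
\mathbb E[\varphi z_az_b]=\beta d^{-1/2}(v_a+v_b-v_{a'}-v_{b'}).
$$
Summed over the three ways to split a line into two pairs, the squares $(v_a+v_b-v_{a'}-v_{b'})^2$ total $\sum_{\{a,b\}\subset\ell}(v_a-v_b)^2$. Each splitting accounts for four matrix entries, so $\|\mathbb E[\varphi zz^\top]\|_F^2=4\beta^2$. By (11),
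$$
\gamma(y_Q)\ge\frac{\beta^2}{\beta+4\beta^2}\ge\frac3{16}.
$$

### B.2 The three lower bounds

**Proof of Thm. 4.4(1).** Draw $Q$ uniformly. By symmetry, a sample from class $\pm1$ can be generated as $\pm y_Q(z')z'$, where $z'$ is an independent unlabeled draw. Condition on these $2m$ draws and on the learner's randomness. As $Q$ varies, the learner then has at most $2^{2m}$ possible outputs. Each output has error below $3/16$ on at most one task. If $2m\le k(k-1)-2$, the error is therefore at least $3/16$ with probability at least $3/4$. Its expectation is at least $9/64>1/8$. ∎

**Proof of Thm. 4.4(2).** Let $f(x)=z$ be uniform on $\{\pm\sqrt d\,e_a\}$. For $\sigma\in\{\pm1\}^d$, let $y=\langle\sigma,z\rangle/\sqrt d$. These tasks have the stated values of $\tilde V$, $\tilde\Theta$ and $V$.

For a unit $v\perp\sigma$, the variable $\varphi=y\langle v,z\rangle$ is centered with variance one. It equals $z^\top A_0z$ for $A_0=\operatorname{diag}(\sigma_av_a)/\sqrt d$. Taking $A=\frac d{d+1}A_0$ in the definition of rigidity gives $\gamma(y)\le1/(d+1)$. Since $\|\mathbb E[\varphi zz^\top]\|_F^2=d$, inequality (11) gives the reverse bound.

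Now draw $\sigma$ uniformly. The training set reveals at most $2m$ of its entries, and on every other coordinate the test label is conditionally uniform. The expected error is at least $\frac12(1-2m/d)$. ∎

**Proof of Thm. 4.4(3).** Take the task $y_0$ of Sec. B.1, and multiply the coordinates of the representation by a uniform $\sigma\in\{\pm1\}^d$ hidden from the learner. This orthogonal map preserves whitening and all task parameters. The training embeddings involve at most $8m$ coordinates, so the test line avoids them with probability at least $1-32m/d$. On that event, the four signs of the test embedding are uniform and independent of its label and of the training set. The expected error is at least $\frac12(1-32m/d)$. ∎
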